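\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ca}{\mathsf a}
\newcommand{\cb}{\mathsf b}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Op}{O_{\prec}}
\newcommand{\dconv}{\overset{d}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title[Universality and its failure in high-dimensional GLMs]{Universality and Its Failure for Confidence Intervals in High-Dimensional Generalized Linear Models with Independent-Component Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

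\begin{abstract}
Confidence intervals for generalized linear models with $p/n\to\kappa$ are calibrated by a state evolution system derived for Gaussian features. We determine when they remain valid for features that are linear images of independent sub-Gaussian variables. We assume a smooth model without a fitted intercept and a delocalized signal. The estimator is either unpenalized, with $\kappa<1$, arbitrary covariance and a solvable state evolution system, or ridge-penalized, with identity covariance.

For every standardized coefficient or contrast of order $n^{-1/2}$, the estimator is asymptotically normal with the Gaussian variance, but its mean is shifted by an explicit linear form in the skewnesses of the design. The shift vanishes for symmetric models. Hence the Gaussian limit laws of the logistic maximum likelihood estimator and likelihood ratio test are universal in this class. For asymmetric links the shift need not vanish. If the mean response has nonzero derivative in the signal strength, and $\kappa$ is small (no penalty) or the ridge penalty is large, the limiting coverage can be arbitrarily close to zero. For such links and the unpenalized estimator, one least squares fit removes the shift without knowledge of the design distribution. This restores exact asymptotic coverage under a computable non-degeneracy condition, which holds for small $\kappa$.
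\end{abstract}

\maketitle

\section{Introduction}

Let $X\in\R^p$ be a feature vector and $Y$ a response that obeys the generalized linear model (GLM)
\begin{equation}\label{glm}
\E[Y\mid X]=g(X^\top\beta),
\end{equation}
with a known increasing inverse link $g$. We observe $n$ independent copies of $(X,Y)$ in the \emph{proportional regime} $p/n\to\kappa\in(0,\infty)$.

Classical confidence intervals for $\beta_j$ are invalid in this regime. They can be adjusted by solving a \emph{state evolution} (SE) system, which depends on the signal strength $\gamma^2=\lim\Var(X^\top\beta)$. This was done for logistic regression in \cite{SC19,ZSC22} and for GLMs by Sawaya, Uematsu and Imaizumi \cite{SUI23}. The latter authors estimate $\gamma$ by inverting
\[
h_1(\gamma)=\E g(\gamma Q),\qquad Q\sim\mathcal N(0,1),
\]
at the mean response. This needs an asymmetric link, and their $\sqrt n$-rate needs $h_1'(\gamma)\ne0$.

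All of these guarantees assume Gaussian features. Simulations in \cite{SC19,ZSC22} suggest that light tails are enough, and \cite{SUI23} proposes to remove the assumption by universality arguments. Two difficulties arise. First, universality of a risk or of an empirical distribution does not control a given coefficient at the scale $n^{-1/2}$. Second, with correlated features a single coefficient becomes, after whitening, a linear form in all $p$ coordinates. A bias of order $1/n$ in each coordinate can then add up to a full standard error.

This paper computes that bias. We consider $X=AW$, where $W$ has independent sub-Gaussian entries and $A^\top\beta$ is delocalized. The precise conditions are in Assumption \ref{asm}, and, as in \cite{SUI23,ZSC22}, the standardized coefficient of interest is $O(n^{-1/2})$. In this setting the contributions are the following.
\begin{itemize}
\item \emph{A limit law for each coefficient and contrast} (Theorem \ref{thm:clt}). The Gaussian limit holds up to an explicit shift, governed by two constants $\ca,\cb$ that are computed from the SE solution.
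\item \emph{An exact criterion for universality} (Theorem \ref{thm:cov}). The Gaussian interval is valid over the whole class if and only if $\ca=\cb=0$. This holds for logistic regression. It fails when $h_1'(\gamma)\neq0$, for all small $\kappa$ without penalty and for all large ridge penalties. In these ranges, the asymmetry that identifies $\gamma$ also destroys universality.
\item \emph{A correction} (Theorem \ref{thm:fix}). For the unpenalized estimator with $h_1'(\gamma)\ne0$, we cancel the shift without knowing $A$ or the law of $W$. The resulting interval has exact asymptotic coverage under a non-degeneracy condition that holds for small $\kappa$.
\end{itemize}

\subsection{Related Works and Comparison}

Inference on single coefficients under Gaussian designs is developed in \cite{SCC19,SC19,ZSC22,SUI23,Bel25}. Universality of optimal values, risks and empirical distributions is proved in \cite{MS22,HS23}, and \cite{Ste26} outlines this route for a penalized logistic estimator. The closest result known to us is by Han \cite{Han25}. For designs with independent entries, he proves averaged universality for (regularized) logistic regression and entrywise universality for regularized least squares. Coordinatewise results for robust linear regression appear in \cite{EK18,LBE18}. The paper \cite{CLM24} studies moment estimators for GLMs beyond Gaussian designs with known covariance. We are not aware of an earlier limit law, in the proportional regime, for a coefficient of the logistic or Poisson maximum likelihood estimator (MLE) with nonzero signal and correlated non-Gaussian features.

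Failures of universality in prediction performance are studied in \cite{YLTL26}; see also \cite{ZLTL26}. The failure found here is of a different kind, since the SE parameters and the empirical law of the fitted values remain universal (Lemma \ref{lem:se}).

Several ingredients are borrowed. The leave-one-out estimates follow \cite{EK18}, and the local strong convexity argument follows \cite{SCC19}. Differentiating an estimator with respect to the design is central to \cite{Bel25}. The cumulant expansion comes from random matrix theory \cite{KKP96}, where third moments are known to shift quantities attached to delocalized vectors \cite{KY13}. Convexity is used to study SE systems in \cite{KB25}. For small $\kappa$, our shift is related to the classical bias formula of \cite{CM91}.

\subsection{SE-Based Confidence Interval: Gaussian Case}

Let $G'=g$ and $\lambda\geq0$. The surrogate estimator $\hat\beta$ of \cite{SUI23} minimizes
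\[
\ell(b)=\sum_{i=1}^n\{G(X_i^\top b)-Y_iX_i^\top b\}+\frac{n\lambda}{2}\|b\|^2 .
\]
For $\lambda=0$ it is the MLE in logistic and Poisson regression.

Let $Q_1,Q_2$ be independent standard normal variables and $Z=\gamma Q_1$. Given $(Q_1,Q_2)$, let $\bar Y$ have the law of $Y$ at index value $Z$. For parameters $(\mu,\sigma,\eta)$ put
\[
L=\prox_{\eta G}(\mu Z+\sqrt\kappa\sigma Q_2+\eta\bar Y),\qquad R=\bar Y-g(L),\qquad \Pi=\frac1{1+\eta g'(L)} .
\]
The SE system, in which we require $\sigma,\eta>0$, is
\begin{equation}\label{se}
\kappa^2\sigma^2=\eta^2\E R^2,\qquad \lambda\mu\gamma^2=\E[ZR],\qquad 1-\kappa+\lambda\eta=\E\Pi .
\end{equation}
Let $\Sigma=\Cov(X)$ and $\tau_j^{-2}=(\Sigma^{-1})_{jj}$. The Gaussian theory gives $\sqrt n\tau_j(\hat\beta_j-\mu\beta_j)\dconv\mathcal N(0,\sigma^2)$. With estimated constants and $z_*=\Phi^{-1}(1-\alpha/2)$, the interval of \cite{SUI23} is
\[
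\mathrm{CI}_j=\{b:\ \sqrt n\,\hat\tau_j|\hat\beta_j-\hat\mu b|\le z_*\hat\sigma\}.
\]

\subsection{Notation}

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\Phi$ is the standard normal distribution function. The value $\prox_{\eta G}(x)$ is the solution $t$ of $t+\eta g(t)=x$. We write $\av{a}=n^{-1}\sum_ia_i$, with products taken entrywise. The vector of ones is $\mathbf 1$, and $\mathbf X,\mathbf Y$ are the design matrix and response vector.

\section{Preliminary}

\subsection{Generalized Linear Model with Independent Components}

We take $X_i=AW_i$, where $A$ is a deterministic invertible matrix and the $W_i\in\R^p$ are i.i.d.\ with independent standardized entries. The entries need not have a common law. Then $\Sigma=AA^\top$, and we write
\[
\theta=A^\top\beta,\qquad \zeta_k=\E W_{1k}^3 .
\]
Given $X_i$, the response has density $P(y\mid X_i^\top\beta)$ with respect to a fixed measure on a closed set $\mathcal Y\subset\R$. The functions $P$ and $g$ are known and fixed. The matrix $A$, the vector $\beta$ and the law of $W_i$ may depend on $n$.

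\subsection{Goal}

We want to find the limit of $\Pr(\beta_j\in\mathrm{CI}_j)$ for a given $j$, and to repair the interval when this limit differs from $1-\alpha$.

\section{Method}

\subsection{Skewness Shift}

At the solution of \eqref{se}, define
\begin{equation}\label{ab}
\ca=-\frac\eta\kappa\,\E\Big[\sigma^2g''(L)\Pi^3+\frac{2\eta}{\kappa}R\,g'(L)\Pi\Big],\qquad
\cb=\frac{\eta}{\kappa\gamma^2}\,\E[(Q_1^2-1)R].
\end{equation}
For a unit vector $v$, the shift is
\begin{equation}\label{shift}
\Delta_n(v)=\frac1{2\sqrt n}\sum_{k=1}^pv_k\zeta_k\,(\ca+\cb\,n\theta_k^2).
\end{equation}
The coefficient $\beta_j$ corresponds to the unit vector $v^j=\tau_jA^{-1}e_j$, for which $\theta^\top v^j=\tau_j\beta_j$.

\subsection{Estimation of the Constants}\label{sec:const}

Put $m_1=\E g'(Z)$ and $m_2=\E g''(Z)=h_1'(\gamma)/\gamma$. These constants and $\mu,\sigma,\eta,\ca,\cb$ are functions of $(\kappa,\gamma)$. A hat denotes evaluation at $(p/n,\hat\gamma)$. We may define $\hat\gamma$ by either of the equations
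\begin{equation}\label{gam}
h_1(\hat\gamma)=\av{Y},\qquad\qquad
\{\E[Q_1g(\hat\gamma Q_1)]\}^2=\av{Y^2}-\frac{\mathrm{RSS}}{n-p}.
\end{equation}
The first is the estimator of \cite{SUI23}. In the second, which is in the spirit of \cite{CLM24}, RSS is the residual sum of squares of $\mathbf Y$ on $\mathbf X$. For $\lambda=0$ we take $\hat\tau_j^{-2}=(n-p+1)[(\mathbf X^\top\mathbf X)^{-1}]_{jj}$, as in \cite{ZSC22}. For $\lambda>0$ we will have $\Sigma=I$, and we take $\hat\tau_j=1$.

\subsection{Corrected Confidence Interval}

The shift involves $A$, $\zeta$ and $\theta$, all of which are unknown. We remove its two terms separately. Regressing the leverage scores on the features estimates the first term. The least squares estimator has a shift proportional to the second term, so it can serve as a control variate.

Suppose that $\lambda=0$ and $m_2\ne0$. Let $\mathbf l$ be the diagonal of $\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$, and put $\omega=\cb/m_2$. Define
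\begin{gather*}
\tilde\beta=\hat\beta-(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\Big\{\hat\omega\,(\mathbf Y-\av Y\mathbf 1)+\frac{\hat\ca}{2(1-p/n)}\Big(\mathbf l-\frac pn\mathbf 1\Big)\Big\},\\
\mu_*=\mu-\omega m_1,\qquad
\sigma_*^2=\sigma^2-\frac{2\omega\eta\Cov(R,\bar Y)}{\kappa(1-\kappa)}+\omega^2\,\frac{\Var\bar Y-\gamma^2m_1^2}{1-\kappa}.
\end{gather*}
The corrected interval is
\[
\mathrm{CI}^*_j=\{b:\ \sqrt n\,\hat\tau_j|\tilde\beta_j-\hat\mu_*b|\le z_*\hat\sigma_*\}.
\]

\section{Theory}

\subsection{Asymptotic Normality of the Surrogate Estimator}

\begin{assumption}\label{asm}
We have $p/n\to\kappa\in(0,\infty)$, and the following hold for a constant $K$.
\begin{itemize}
\item[(A1)] $\E\exp(W_{1k}^2/K^2)\le2$ for every $k$.
\item[(A2)] $\|\theta\|\to\gamma\in(0,\infty)$, $\ \sqrt n\|\theta\|_\infty\le(\log n)^K$, and $n\sum_k\theta_k^4\le K$.
\item[(A3)] $g\in C^3(\R)$, $g'>0$, and $|g^{(m)}|\le K(1+|g|)$ for $m=1,2,3$.
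\item[(A4)] $P(\cdot\mid z)$ is positive on $\mathcal Y$ and is not a point mass. For $m=1,2,3$, the function $\partial_z^m\log P(y\mid z)$ is continuous and bounded in modulus by $K(1+|y|)e^{K|z|}$. For each $q\geq 1$ there is $C_q$ with $\E[|Y|^q\mid X^\top\beta=z]\le C_qe^{C_q|z|}$.
\item[(A5)] Either \emph{(i)} $\lambda>0$ and $\Sigma=I$, or \emph{(ii)} $\lambda=0$, $\kappa<1$, and \eqref{se} has a solution.
\end{itemize}
\end{assumption}

The two regimes in (A5) are those of \cite{SUI23}. In regime (ii) there is no bound on the condition number of $\Sigma$; see \cite{KB25} on the solvability of \eqref{se}. Conditions (A3) and (A4) cover logistic, probit, complementary log-log and Poisson regression, and Gaussian noise with any link satisfying (A3).

The two bounds in (A2) hold if $\sqrt n\|\beta\|_\infty$ and the $\ell_1$-norms of the columns of $A$ are bounded. They also hold with probability tending to one if $\|A\|$ is bounded and $\sqrt n\beta$ has i.i.d.\ centered sub-Gaussian entries. Without some delocalization the index $X^\top\beta$ need not be close to normal.

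Proposition \ref{prop:se} and Theorem \ref{thm:clt} do not use \eqref{glm}, so $g$ may be a working link there.

\begin{proposition}\label{prop:se}
Under Assumption \ref{asm}, $\hat\beta$ exists and is unique with probability tending to one. For parameter values in a neighborhood of $(\kappa,\gamma)$, the system \eqref{se} has a unique solution, which depends continuously on them.
\end{proposition}

\begin{theorem}\label{thm:clt}
Let Assumption \ref{asm} hold. Let $c=c(n)$ be deterministic, with $c^\top\Sigma^{-1}c=1$ and $\sqrt n\,c^\top\beta=O(1)$. Then
\[
\sqrt n\,c^\top(\hat\beta-\mu\beta)-\Delta_n(A^{-1}c)\dconv\mathcal N(0,\sigma^2).
\]
Moreover,
\begin{equation}\label{lr}
2\Big\{\min_{c^\top b=0}\ell(b)-\min_b\ell(b)\Big\}=\frac\kappa\eta\,n(c^\top\hat\beta)^2+o_p(1).
\end{equation}
\end{theorem}

The shift can matter even for independent features. If $A=I$ and the features have a common nonzero skewness, the total effect $p^{-1/2}\sum_j\beta_j$ in general has a shift of constant order.

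\subsection{Consistency of the Estimated Constants}

\begin{proposition}\label{prop:cons}
Assume \eqref{glm} and Assumption \ref{asm}. The first estimator in \eqref{gam} is consistent if $h_1$ is strictly monotone. In regime \emph{(ii)}, the second estimator is consistent, and $\hat\tau_j/\tau_j\to1$ in probability for any sequence $j=j(n)$.
\end{proposition}

\subsection{Coverage of the Gaussian Interval}

Call the model \emph{symmetric} if there is a constant $y_0$ such that $g(x)+g(-x)=y_0$ for all $x$, and the law of $y_0-Y$ at index $z$ is the law of $Y$ at index $-z$. Logistic and probit regression are symmetric.

\begin{theorem}\label{thm:cov}
Assume \eqref{glm} and Assumption \ref{asm}, and let $\hat\gamma$ be consistent.
\begin{itemize}
\item[(a)] If $\sqrt n\tau_j\beta_j=O(1)$, then
\[
\Pr(\beta_j\in\mathrm{CI}_j)=\Phi\big(z_*-\Delta_n(v^j)/\sigma\big)-\Phi\big(-z_*-\Delta_n(v^j)/\sigma\big)+o(1).
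\]
\item[(b)] The coverage in \emph{(a)} tends to $1-\alpha$ if $\ca=\cb=0$, if $\zeta=0$, or if $\|v^j\|_1=o(\sqrt n)$. Every symmetric model has $\ca=\cb=0$.
\item[(c)] If $(\ca,\cb)\ne(0,0)$, then every number in $(0,1-\alpha)$ is the limit in \emph{(a)} for some sequence satisfying \emph{(A1)} and \emph{(A2)}, for a suitable $K$, with $\Sigma=I$, $\beta_j=0$ and i.i.d.\ two-valued $W_{ik}$.
\item[(d)] Suppose that $h_1'(\gamma)\ne0$. If $\lambda=0$, then \eqref{se} is solvable for all small $\kappa$, and
\[
\lim_{\kappa\to0}\ca=-\frac{\E(\bar Y-g(Z))^2}{\gamma m_1^3}\,h_1'(\gamma)\ne0,\qquad\lim_{\kappa\to0}\cb=0.
\]
For each fixed $\kappa>0$, we have $\cb\ne0$ for all large $\lambda$.
\end{itemize}
\end{theorem}

For the logistic MLE, Theorems \ref{thm:clt} and \ref{thm:cov}(b) extend the normal limit of \cite{ZSC22} to all designs in Assumption \ref{asm}. By \eqref{lr}, they also extend the null limit $(\kappa\sigma^2/\eta)\chi^2_1$ of the likelihood ratio statistic. The last condition in (b) covers independent features and features with banded $A^{-1}$, for any link.

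Averaging over coordinates can hide the failure in (c). By (A2), $\Delta_n$ is a linear functional of bounded norm, so $\sum_j\Delta_n(v^j)^2\le C\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. For well-conditioned $\Sigma$, only boundedly many coefficients have a shift above any fixed level.

\subsection{Asymptotic Validity of the Corrected Interval}

\begin{theorem}\label{thm:fix}
Assume \eqref{glm} and Assumption \ref{asm} in regime \emph{(ii)}. Let $h_1'(\gamma)\ne0$, let $\hat\gamma$ be consistent, and let $\sqrt n\tau_j\beta_j=O(1)$. Then
\[
\sqrt n\,\tau_j(\tilde\beta_j-\mu_*\beta_j)\dconv\mathcal N(0,\sigma_*^2).
\]
If $\mu_*\sigma_*\ne0$, then $\Pr(\beta_j\in\mathrm{CI}_j^*)\to1-\alpha$, and the length of $\mathrm{CI}^*_j$ is $(2+o_p(1))z_*\sigma_*/(\sqrt n\tau_j|\mu_*|)$. We have $\mu_*\sigma_*\neq0$ for all small $\kappa$, and $\mu_*/\mu\to1$, $\sigma_*/\sigma\to1$ as $\kappa\to0$.
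\end{theorem}

\section{Conclusion}

Under Assumption \ref{asm}, non-Gaussianity affects inference on a small coefficient only through the shift \eqref{shift}. Symmetric models have no shift. Asymmetric models can have one, and without a penalty their asymmetry also supplies a control variate that cancels it. We have not treated a fitted intercept, coefficients of constant order, or designs without independent components. Outside the ranges in Theorems \ref{thm:cov}(d) and \ref{thm:fix}, the conditions $(\ca,\cb)\ne(0,0)$ and $\mu_*\sigma_*\ne0$ must be checked from the SE solution.

\appendix

\section{Supporting Information}

\subsection{Conventions}

Let $\delta=n^{-1/2}$. From now on $W$ is the matrix with rows $W_i^\top$, and $z=W\theta$. The letters $c,C$ denote positive constants. In both regimes $\hat\theta=A^\top\hat\beta$ minimizes
\[
\cL(b)=\sum_i\{G(W_i^\top b)-Y_iW_i^\top b\}+n\lambda\|b\|^2/2 .
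\]
We use the notation
\begin{gather*}
u=W\hat\theta,\quad r_i=Y_i-g(u_i),\quad d_i=g'(u_i),\quad D=\mathrm{diag}(d_i),\quad H=W^\top DW+n\lambda I,\\
\eta_n=\tr H^{-1},\qquad \pi_i=(1+\eta_nd_i)^{-1},\qquad q_i=W_i^\top H^{-1}W_i .
\end{gather*}
The stationarity equation is $W^\top r=n\lambda\hat\theta$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$. We write $\xi\prec\xi'$ or $\xi=\Op(\xi')$ if $|\xi|\le n^\epsilon\xi'$ w.o.p.\ for every $\epsilon>0$, uniformly in all indices. Polynomially many such bounds hold simultaneously, with a factor $n^{o(1)}$, on an event $\Omega$ of overwhelming probability. Expectations and $L^q$-norms involving a fitted model are taken over such an event. For polynomially bounded variables the choice of event is immaterial.

The variables $Y_i$ and $e^{|z_i|}$ have bounded moments of all orders. W.o.p., $\|W\|+\|\mathbf Y\|\le C\sqrt n$ and $\max|W_{ik}|\le\log n$. If a vector $a$ and a matrix $M$ are independent of observation $i$, the Hoeffding and Hanson--Wright inequalities \cite{Ver18} give
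\begin{equation}\label{ld}
a^\top W_i\prec\|a\|,\qquad W_i^\top MW_i-\tr M\prec\|M\|_F .
\end{equation}
By (A3), $1+|g(x+t)|\le e^{K|t|}(1+|g(x)|)$.

To handle discrete responses, we hold $\mathbf Y$ fixed when we vary a column. Fix $k$, and condition on $\mathbf Y$, on the other columns, and on $\max_i|W_{ik}|\le\log n$. The entries $W_{ik}$ are then independent. Each has its original law, restricted to $[-\log n,\log n]$ and reweighted by
\[
w_i(x)=P(Y_i\mid z_i^0+\theta_kx)/P(Y_i\mid z_i^0),\qquad z_i^0=z_i-\theta_kW_{ik}.
\]
By (A2) and (A4), uniformly on this interval,
\begin{equation}\label{w}
w_i-1\prec\delta,\qquad w_i^{(m)}\prec\delta^m\quad(m=1,2,3).
\end{equation}

A \emph{reduced problem} is obtained from $\cL$ by deleting at most three observations and fixing at most one coordinate at zero. Superscripts $(i)$ and $(12)$ indicate deleted observations. We first work under the following property.
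\begin{itemize}
\item[(B)] There is a constant $M_0$ such that, w.o.p., every reduced problem has a unique minimizer, of norm at most $M_0$.
\end{itemize}
If a problem has no such minimizer, we set its estimator to $0$. For $\lambda>0$, (B) holds with $M_0=C/\lambda$, since the gradients at $0$ have norm at most $Cn$. For $\lambda=0$ it is established in the proof of Proposition \ref{prop:se}.

On any fixed ball, all reduced objectives have Hessian $\succeq cnI$ w.o.p. This is clear for $\lambda>0$ and is Lemma \ref{lem:convex} for $\lambda=0$. We combine it with an elementary fact.
\begin{itemize}
\item[(N)] Suppose a convex function has Hessian $\succeq cnI$ within distance $1$ of $b$, and its gradient at $b$ has norm $e<cn$. Then it has a unique minimizer, which lies within $e/(cn)$ of $b$.
\end{itemize}

\subsection{Leave-One-Out Estimates}

\begin{lemma}\label{lem:loo}
Assume \emph{(B)}.
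\begin{itemize}
\item[(i)] W.o.p., $|r_i|\le|Y_i-g(W_i^\top\hat\theta^{(i)})|$ and $\|\hat\theta-\hat\theta^{(i)}\|\le C\delta|r_i|$. Hence $r_i$, $u_i$ and $g(u_i)$ have bounded moments of all orders, and $g',g'',g'''\prec1$ within distance $1$ of $u_i$.
\item[(ii)] If $\|x\|+\|Wx\|_\infty\prec\delta$, the minimizer of $\cL(b)-b^\top Hx$ lies within $\Op(\delta^2)$ of $\hat\theta+x$. Its fitted values differ from $u$ by $\Op(\delta)$ entrywise, and its inverse Hessian differs from $H^{-1}$ by $\Op(\delta^3)$ in norm.
\item[(iii)] If $a$ is independent of observation $i$, then
\begin{gather*}
a^\top(\hat\theta-\hat\theta^{(i)})\prec\delta^2\|a\|,\qquad a^\top H^{-1}W_i\prec\delta^2\|a\|,\qquad \eta_n-\eta_n^{(i)}\prec\delta,\\
q_i=\eta_n\pi_i+\Op(\delta),\qquad u_i=W_i^\top\hat\theta^{(i)}+\eta_nr_i+\Op(\delta).
\end{gather*}
\item[(iv)] $\|\hat\theta\|_\infty\prec\delta$, and every reduced minimizer lies within $\Op(\delta)$ of $\hat\theta$.
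\end{itemize}
Part \emph{(i)} also holds for every reduced problem with at most two deleted observations. Part \emph{(ii)} holds after at most two deletions, and part \emph{(iii)} after one.
\end{lemma}

\begin{proof}
(i) We have $\nabla\cL^{(i)}(\hat\theta)=r_iW_i$. Monotonicity of the gradient gives $r_iW_i^\top(\hat\theta-\hat\theta^{(i)})\ge0$. So $r_i$ and $g(u_i)-g(W_i^\top\hat\theta^{(i)})$ have the same sign, which proves the first bound. Strong convexity gives the second. The moment bounds follow because $W_i^\top\hat\theta^{(i)}$ is conditionally sub-Gaussian.

(ii) By Taylor's formula, the gradient of the new objective at $\hat\theta+x$ is $W^\top N$ with $\|N\|_\infty\prec\delta^2$. Its norm is $\Op(1)$, and (N) gives the first claim. The fitted values therefore move by $\Op(\delta)$, the Hessian by $\Op(\sqrt n)$, and its inverse by $\Op(\delta^3)$.

(iii) The vector $\hat\theta$ minimizes $\cL^{(i)}(b)-r_iW_i^\top b$. By \eqref{ld}, part (ii) applies to $\cL^{(i)}$ with $x=r_i(H^{(i)})^{-1}W_i$. With $\tilde H=H-d_iW_iW_i^\top$, it gives
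\[
\|\hat\theta-\hat\theta^{(i)}-r_i(H^{(i)})^{-1}W_i\|\prec\delta^2,\qquad\|\tilde H^{-1}-(H^{(i)})^{-1}\|\prec\delta^3 .
\]
Also $H^{-1}W_i=\tilde H^{-1}W_i/(1+d_iW_i^\top\tilde H^{-1}W_i)$ and $|\tr H^{-1}-\tr\tilde H^{-1}|\le C/n$. All five estimates now follow from \eqref{ld}.

(iv) Let $\theta^{[k]}$ be the minimizer with coordinate $k$ fixed at zero, and let $r^{[k]}$ be its residual vector. This vector is a function of $\mathbf Y$ and the other columns, and $\|r^{[k]}\|_\infty\prec1$ by (i). By \eqref{w}, the conditional means of the $W_{ik}$ are $\Op(\delta)$. Hoeffding's inequality gives
\[
\|\nabla\cL(\theta^{[k]})\|=\Big|\sum_iW_{ik}r_i^{[k]}\Big|\prec\sqrt n .
\]
Thus $|\hat\theta_k|\le\|\hat\theta-\theta^{[k]}\|\prec\delta$. By (i), each deletion of an observation moves a minimizer by $\Op(\delta)$.
\end{proof}

\subsection{Universality of the SE System}

Put $\mu_n=\theta^\top\hat\theta/\|\theta\|^2$ and $s_n=\|\hat\theta-\mu_n\theta\|$, and write $s=\sqrt\kappa\sigma$. Call a continuous function $\psi(y,z,u,\eta)$ \emph{tame} if $|\psi|\le C(1+|y|+|u|+|g(u)|)^Ce^{C|z|}$ for bounded $\eta\geq0$.

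\begin{lemma}\label{lem:se}
Assume \emph{(B)}. Then \eqref{se} has a unique solution, and $(\mu_n,s_n,\eta_n)\to(\mu,s,\eta)$ in probability. For tame $\psi$, we have $\av{\psi(Y,z,u,\eta_n)}\to\E\psi(\bar Y,Z,L,\eta)$ in every $L^q$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Empirical averages.} W.o.p., $(\mu_n,s_n,\eta_n)$ lies in a fixed compact set $\mathcal K\subset\R\times[0,\infty)^2$. On $\mathcal K$ define $\Psi(\mu,s,\eta)=\E\psi(\bar Y,Z,L,\eta)$. We have
\begin{equation}\label{LR}
L=\mu Z+sQ_2+\eta R,\qquad|R|\le|\bar Y-g(\mu Z+sQ_2)|,
\end{equation}
so $\Psi$ is continuous by dominated convergence. We claim that
\begin{equation}\label{lln}
\av{\psi(Y,z,u,\eta_n)}-\Psi(\mu_n,s_n,\eta_n)\to0\quad\text{in every }L^q.
\end{equation}
By the moment bounds in Lemma \ref{lem:loo}(i) and \eqref{LR}, it suffices to treat bounded Lipschitz $\psi$. For $i=1,2$, Lemma \ref{lem:loo}(iii) gives
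\[
u_i=\prox_{\eta_n^{(12)}G}\big(W_i^\top\hat\theta^{(12)}+\eta_n^{(12)}Y_i\big)+\Op(\delta).
\]
Condition on observations $3,\dots,n$. The vectors $\theta$ and $\hat\theta^{(12)}$ have entries $\Op(\delta)$. By Lindeberg's theorem, the law of $(z_i,W_i^\top\hat\theta^{(12)})$ is asymptotically that of $(Z,\mu_nZ+s_nQ_2)$. The law $P(\cdot\mid z)$ is continuous in total variation by Scheff\'e's lemma. So Lemma \ref{lem:conc}(ii) gives \eqref{lln}.

\textbf{Step 2: The equations.} The identity $\tr(H^{-1}H)=p$ gives
\begin{equation}\label{trace}
p/n=\eta_n(\lambda+\av{d\pi})+\Op(\delta).
\end{equation}
Stationarity gives $\lambda\theta^\top\hat\theta=\av{zr}$ and $\lambda\|\hat\theta\|^2=\av{ur}$. By \eqref{lln} and compactness, the system
\begin{equation}\label{se2}
\kappa=\eta\{\lambda+\E[g'(L)\Pi]\},\qquad\lambda\mu\gamma^2=\E[ZR],\qquad\lambda(\mu^2\gamma^2+s^2)=\E[LR]
\end{equation}
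has a solution in $\mathcal K$, and $(\mu_n,s_n,\eta_n)$ approaches its solution set in probability. The first equation forces $\eta>0$, and Gaussian integration by parts then gives $\E[Q_2R]=s(\lambda-\kappa/\eta)$. By \eqref{LR}, the third equation becomes $\kappa s^2=\eta^2\E R^2$. If $s=0$, then $\bar Y=g(\mu Z)$, contrary to (A4). Thus \eqref{se2} is equivalent to \eqref{se}.

\textbf{Step 3: Uniqueness.} Take solutions for penalties $\lambda$ and $\lambda'$, built on the same $(Q_1,Q_2,\bar Y)$, and put $x=(\gamma\mu,s)$ and $x'=(\gamma\mu',s')$. The identities of Step 2 give
\[
\E[(L-L')(R-R')]=(x-x')^\top(\lambda x-\lambda'x')+(\eta+\eta')\big\{\|R\|_{L^2}\|R'\|_{L^2}-\E[RR']\big\}.
\]
The last term is nonnegative, so
\begin{equation}\label{mono}
(x-x')^\top(\lambda x-\lambda'x')+\E[(L-L')(g(L)-g(L'))]\le0 .
\end{equation}
If $\lambda=\lambda'$, then $L=L'$. For fixed $L$, the right side of the first equation in \eqref{se2} is strictly increasing in $\eta$. So $\eta=\eta'$, and \eqref{LR} gives $x=x'$.
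\end{proof}

\subsection{A Stein Identity with a Skewness Term}

Fix a deterministic unit vector $v$ with $\sqrt n\,v^\top\theta\prec1$. A \emph{fit} is the minimizer of $\cL(b)-t\sqrt n\,v^\top b$, with $t\in\{0,1\}$, for some link that satisfies (A3) and (B). We use the symbols $\hat\theta,r,H,\dots$ for any fit. Let $S_m=\partial_z^mP/P$, evaluated at $(Y_i,z_i)$ inside averages. Define
\begin{gather*}
f=\sqrt n\,v^\top\hat\theta,\qquad\chi=n\,v^\top H^{-1}v,\qquad\Lambda=\lambda+\av{d\pi},\\
B=\sqrt n\,v^\top\theta\,\av{S_1r}+\frac{\sqrt n}2\sum_kv_k\zeta_k\Big\{\av{S_2r}\theta_k^2-2\av{S_1d\pi}\theta_k\hat\theta_k-\av{g''(u)\pi^3}\hat\theta_k^2-2\av{rd\pi}H^{-1}_{kk}\Big\}.
\end{gather*}
W.o.p., $0\le\chi\le C$, and $\Lambda\ge c$ by \eqref{trace}. Also $B\prec1$.

Apply Lemma \ref{lem:loo}(ii) with $x=t\sqrt nH^{-1}v$. Uniformly in $|t|\le\log n$, the value of $f$ after tilting is
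\begin{equation}\label{tilt}
f_t=f_0+t\chi+\Op(\delta),
\end{equation}
and tilting changes $r_i,\chi,\Lambda,B$ by $\Op(\delta)$. Every fit therefore satisfies $1-d_iq_i=\pi_i+\Op(\delta)$, $\|H^{-1}\|\le C\delta^2$, and
\begin{equation}\label{green}
r_i\prec1,\quad\hat\theta_k\prec\delta,\quad|W_i^\top H^{-1}v|+|W_i^\top H^{-1}e_k|\prec\delta^2,\quad W_i^\top H^{-1}W_j\prec\delta\ \ (i\ne j).
\end{equation}

\begin{lemma}\label{lem:stein}
Every fit has $f\prec1$. Take a second fit on the same data, marked by $\circ$. Let $\varphi\in C^3(\R^2)$ grow at most polynomially, together with its derivatives. Then, uniformly in $v$ and with $\varphi$ evaluated at $(f,f^\circ)$,
\begin{equation}\label{stein}
\E[(\Lambda f-t-B)\varphi]=\E\big[\av{r^2}\chi\,\partial_1\varphi+\av{rr^\circ}\chi^\circ\,\partial_2\varphi\big]+\Op(\delta).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Derivatives in one entry.} Fix $(i,k)$. Replace $W_{ik}$ by any number in $[-\log n,\log n]$, holding $\mathbf Y$ fixed. The gradient at the old minimizer becomes $\Op(1+\|W_i\||\hat\theta_k|)=\Op(1)$. Strong convexity persists, since it holds without observation $i$. By (N), $\hat\theta$ moves by $\Op(\delta^2)$. Then $u$ and $f$ move by $\Op(\delta)$, and $H^{-1}$ by $\Op(\delta^3)$. So on $\Omega$ the bounds \eqref{green} hold on the whole interval.

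In this proof a superscript $(m)$ denotes the $m$th derivative in $W_{ik}$. Differentiating the stationarity equation gives, for $m=1,2,3$,
\begin{equation}\label{rec}
\begin{aligned}
H\hat\theta^{(m)}&=m\,r_i^{(m-1)}e_k-m\,d_i\hat\theta_k^{(m-1)}W_i-W^\top N_m,\\
u^{(m)}&=W\hat\theta^{(m)}+m\,\hat\theta_k^{(m-1)}e_i,\qquad r^{(m)}=-Du^{(m)}-N_m .
\end{aligned}
\end{equation}
Here, entrywise, $N_1=0$, $N_2=g''(u)(u^{(1)})^2$ and $N_3=3g''(u)u^{(1)}u^{(2)}+g'''(u)(u^{(1)})^3$.

Suppose that
\[
r_i^{(m-1)}\prec\delta^{m-1},\qquad\hat\theta_k^{(m-1)}\prec\delta^m,\qquad N_{m,i}\prec\delta^m,\qquad N_{m,j}\prec\delta^{m+2}\ \ (j\ne i).
\]
This holds for $m=1$, and it implies $\|N_m\|_1\prec\delta^m$. By \eqref{green} and \eqref{rec}, for $a\in\{v,e_k\}$ and $j\neq i$,
\begin{align*}
a^\top\hat\theta^{(m)}&=m\,r_i^{(m-1)}a^\top H^{-1}e_k+\Op(\delta^{m+2}),\qquad u_j^{(m)}\prec\delta^{m+1},\\
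u_i^{(m)}&=m\pi_i\hat\theta_k^{(m-1)}-q_iN_{m,i}+\Op(\delta^{m+1}).
\end{align*}
These estimates give the hypothesis for $m+1$. By induction, for $m=1,2,3$,
\begin{equation}\label{der}
r_i^{(m)}\prec\delta^m,\qquad f^{(m)}\prec\delta^m\big(n|v^\top H^{-1}e_k|+\delta\big)\prec\delta^m .
\end{equation}
They also give
\begin{equation}\label{r2}
r_i^{(1)}=-d_i\pi_i\hat\theta_k+\Op(\delta^2),\qquad
r_i^{(2)}=-2r_id_i\pi_iH^{-1}_{kk}-g''(u_i)\pi_i^3\hat\theta_k^2+\Op(\delta^3).
\end{equation}

\textbf{Step 2: Integration by parts.} For now, assume that $\varphi\equiv1$ or that $f,f^\circ\prec1$. Put $F=r_i\varphi$ and $\cD^mF=(w_iF)^{(m)}/w_i$. By \eqref{w} and \eqref{der}, $(w_iF)^{(m)}\prec\delta^m$ on the whole interval for $0\le m\le3$.

Under the original law of $W_{ik}$, the expression $xT(x)-T'(x)-\zeta_kT''(x)/2$ has mean zero for every quadratic polynomial $T$. Truncation at $\log n$ changes the moments by less than any power of $n$. Expanding $w_iF$ to second order at $0$ and using the conditional law described before \eqref{w}, we obtain
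\begin{equation}\label{ibp}
\E\big[W_{ik}F-\cD F-\tfrac12\zeta_k\cD^2F\big]\prec\delta^3 .
\end{equation}
To be precise, we integrate over $|W_{ik}|\le\log n$ and over the event that the derivative bounds hold on the whole interval. The latter event is determined by $\mathbf Y$ and the other entries, and contains $\Omega$. The integrand is polynomially bounded there, so we may then restrict to $\Omega$.

Stationarity gives $\lambda f-t=\delta\sum_{i,k}v_kW_{ik}r_i$. We therefore multiply \eqref{ibp} by $\delta v_k$ and sum over $i,k$. Since $\|v\|_1\le\sqrt p$, errors $\Op(\delta^3)$ in each term add up to $\Op(\delta)$.

\textbf{Step 3: Summation.} We have $\cD F=(r_i^{(1)}+\theta_kS_{1}r_i)\varphi+r_i\varphi^{(1)}$. For these terms we use the exact formula \eqref{rec} with $m=1$:
\begin{align*}
\delta\sum_{i,k}v_kr_i^{(1)}&=-\av{d(1-dq)}f-\delta\sum_id_ir_iW_i^\top H^{-1}v=-\av{d\pi}f+\Op\big(\delta(1+|f|)\big),\\
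\delta\sum_{i,k}v_kr_i(f^\circ)^{(1)}&=\av{rr^\circ}\chi^\circ-\delta f^\circ\sum_ir_id_i^\circ\,W_i^\top(H^\circ)^{-1}v=\av{rr^\circ}\chi^\circ+\Op(\delta|f^\circ|).
\end{align*}
The second line also holds with $f$ in place of $f^\circ$. The term with $S_1$ gives the first term of $B$.

Next,
\[
\cD^2F=\big(r_i^{(2)}+2\theta_kS_1r_i^{(1)}+\theta_k^2S_2r_i\big)\varphi+2(\cD r_i)\varphi^{(1)}+r_i\varphi^{(2)} .
\]
By \eqref{r2}, the first group gives the remaining part of $B$. By \eqref{der} and the Cauchy--Schwarz inequality, the other two terms contribute
\[
\Op\Big(\delta\sum_k|v_k|\big\{n|v^\top H^{-1}e_k|+n|v^\top(H^\circ)^{-1}e_k|+\delta\big\}\Big)=\Op(\delta).
\]
This proves \eqref{stein} once we know that $f,f^\circ\prec1$.

Finally take $t=0$ and $\varphi\equiv1$. Since $\delta|f|\le M_0$, the computation above gives $\E[\Lambda f]\prec1$. Lemmas \ref{lem:loo}(iii) and \ref{lem:conc}(i) give $f-\E f\prec1$. As $c\le\Lambda\prec1$, we get $\E f\prec1$ and hence $f\prec1$. The case $t=1$ follows from \eqref{tilt}.
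\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Proposition \ref{prop:se}]
For $\lambda>0$, (B) holds and Lemma \ref{lem:se} applies. Applied to Gaussian designs, it gives a unique solution for every $(\kappa,\gamma)$. Write $x_\lambda=(\gamma\mu,s)$. The bounds $\|x_\lambda\|\le C/\lambda$ and $\eta\le\kappa/\lambda$ are locally uniform in $(\kappa,\gamma)$. A limit of solutions solves \eqref{se2}, so uniqueness implies continuity.

Now let $\lambda=0$, and let $\rho=\|x_0\|$ for the solution in (A5). Inequality \eqref{mono} with $\lambda'=0$ gives $\|x_{\lambda_0}\|\le\rho$ for every $\lambda_0>0$. Take $c$ from Lemma \ref{lem:convex} for the radius $\rho+2$, and fix $0<\lambda_0<c/(\rho+1)$.

For the estimator with penalty $\lambda_0$, Lemma \ref{lem:loo} gives $\|\hat\theta\|^2-\|\hat\theta^{(i)}\|^2\prec\delta^2$. By Lemma \ref{lem:conc}(i), $\|\hat\theta\|^2-\E\|\hat\theta\|^2\prec\delta$. By Lemma \ref{lem:se}, $\E\|\hat\theta\|^2\to\|x_{\lambda_0}\|^2$. So by Lemma \ref{lem:loo}(iv), w.o.p.\ every reduced minimizer with penalty $\lambda_0$ has norm at most $\rho+1$.

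At such a point, the corresponding unpenalized objective has gradient of norm at most $n\lambda_0(\rho+1)<cn$. By (N), property (B) holds for $\lambda=0$ with $M_0=\rho+2$.

This argument only needs $\|x_{\lambda_0}\|<\rho+1$, which persists near $(\kappa,\gamma)$. The constant $c$ can be chosen uniformly there. Lemma \ref{lem:se} then gives unique solutions at nearby parameters, with $\|x_0\|\le\rho+2$ and $\eta\le1/c$. Continuity follows as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By Lemma \ref{lem:se}, all averages in \eqref{stein} that involve a single fit converge in every $L^q$. In particular, $\Lambda\to\kappa/\eta$ and $\av{r^2}\to\kappa^2\sigma^2/\eta^2$.

As a function of $\mu Z+sQ_2$, the variable $R$ has first derivative $-g'(L)\Pi$ and second derivative $-g''(L)\Pi^3$. Gaussian integration by parts in $Q_1$, together with \eqref{se2}, gives
\begin{equation}\label{coef}
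\E[S_1R]=\frac\kappa\eta\,\mu,\qquad
\E\big[S_2R-2\mu S_1g'(L)\Pi-\mu^2g''(L)\Pi^3\big]=\frac\kappa\eta\,\cb .
\end{equation}

\textbf{Step 1: The inverse Hessian.} Apply \eqref{stein} to the tilted and untilted fits, in both orders, and subtract. Take first $\varphi=1$ and then $\varphi=f_1-f_0$. By \eqref{tilt},
\[
\E[\Lambda\chi-1]\to0,\qquad\E[(\Lambda\chi-1)\chi]\to0 .
\]
Since $\chi$ is bounded, $\E\chi\to\eta/\kappa$ and $\E\chi^2\to(\eta/\kappa)^2$. So $\chi\to\eta/\kappa$ in every $L^q$. By (A2), this applies to $v=e_k$, uniformly in $k$. From here on $t=0$.

\textbf{Step 2: Coordinates.} For even $q$, take $\varphi=f^{q-1}$ in \eqref{stein}. The bound $\Lambda\ge c$ and H\"older's inequality give
\begin{equation}\label{mom}
\|f\|_{L^q}\le C_q(1+\|B\|_{L^q}).
\end{equation}
For $v=e_k$ we have $B=\sqrt n\theta_k\av{S_1r}+\Op(\delta)$. Thus $\|f\|_{L^q}\le C_q(1+\sqrt n|\theta_k|)$. Taking $\varphi=1$ and $\varphi=f$, we obtain, uniformly in $k$,
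\begin{equation}\label{coord}
\sqrt n\,\E\hat\theta_k=\mu\sqrt n\theta_k+o(1+\sqrt n|\theta_k|),\qquad
n\,\E\hat\theta_k^2=\mu^2n\theta_k^2+\sigma^2+o(1+n\theta_k^2).
\end{equation}

\textbf{Step 3: The shift.} Now let $v=A^{-1}c$ for the contrast in the theorem. Then $\|v\|=1$ and $\sqrt n\,v^\top\theta=O(1)$. By (A2),
\begin{equation}\label{l4}
\delta\sum_k|v_k|(1+n\theta_k^2)\le C .
\end{equation}
Consider $\sqrt n\sum_kv_k\zeta_k\theta_k\hat\theta_k$ and $\sqrt n\sum_kv_k\zeta_k\hat\theta_k^2$. Deleting observation $i$ changes each sum by $\Op(\delta^2)$. This follows from Lemma \ref{lem:loo}(iii), applied to $e_k$ and to the vectors $(v_k\zeta_k\theta_k)_k$ and $(v_k\zeta_k\hat\theta_k^{(i)})_k$, whose norms are $\Op(\delta)$.

By Lemma \ref{lem:conc}(i), both sums lie within $\Op(\delta)$ of their means. These means are given up to $o(1)$ by \eqref{coord} and \eqref{l4}. By Step 1, we may replace $H_{kk}^{-1}$ in $B$ by $\eta/(\kappa n)$. With \eqref{ab} and \eqref{coef}, this gives
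\[
B-\frac\kappa\eta\,\bar f_n\to0\ \text{ in every }L^q,\qquad \bar f_n:=\mu\sqrt n\,v^\top\theta+\Delta_n(v)=O(1).
\]

\textbf{Step 4: Normality.} By \eqref{mom}, $f$ is bounded in every $L^q$. So \eqref{stein} becomes
\[
\E[(f-\bar f_n)\varphi(f)]=\sigma^2\,\E\varphi'(f)+o(1).
\]
Take $\varphi$ to be a complex exponential. The characteristic function $\phi$ of any subsequential limit of $f-\bar f_n$ then solves $\phi'(x)=-\sigma^2x\phi(x)$. This proves the normal limit.

The same argument applies to two fits for which $\av{rr^\circ}$ has a deterministic limit. Using \eqref{stein} in both orders shows that the centered pair is asymptotically jointly normal, with covariance
\begin{equation}\label{cross}
\frac{\eta\eta^\circ}{\kappa^2}\lim\av{rr^\circ}.
\end{equation}

\textbf{Step 5: Likelihood ratio.} By \eqref{tilt} and continuity, with probability tending to one $f_t$ has a root $t_*=-f_0/\chi+o_p(1)$. The tilted minimizer at $t_*$ minimizes $\cL$ subject to $v^\top b=0$. The derivative in $t$ of the tilted minimum value is $-f_t$. Hence the difference of the two minima is
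\[
-\int_0^{t_*}f_t\,dt=\frac{f_0^2}{2\chi}+o_p(1),
\]
and \eqref{lr} follows from Step 1.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cons}]
Lemma \ref{lem:se} gives $\av Y\to h_1(\gamma)$, which proves the first claim.

Let $\kappa<1$ and consider the working link $g^\circ(x)=x+y_1$ for a constant $y_1$. It gives the least squares fit of $\mathbf Y-y_1\mathbf 1$. Direct substitution shows that its SE solution is
\begin{equation}\label{ols}
\begin{gathered}
\mu^\circ=m_1,\qquad\eta^\circ=\frac\kappa{1-\kappa},\qquad(\sigma^\circ)^2=\frac{\E(\bar Y-y_1)^2-\gamma^2m_1^2}{1-\kappa},\\
R^\circ=(1-\kappa)(\bar Y-y_1-m_1Z-\sqrt\kappa\sigma^\circ Q_2).
\end{gathered}
\end{equation}
For $y_1=0$, Lemma \ref{lem:se} gives $\mathrm{RSS}/(n-p)\to\E\bar Y^2-\gamma^2m_1^2$. The quantity $\gamma m_1=\E[Q_1g(\gamma Q_1)]$ is positive and strictly increasing in $\gamma$, so the second estimator is consistent.

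Finally, $[(\mathbf X^\top\mathbf X)^{-1}]_{jj}=\tau_j^{-2}(v^j)^\top(W^\top W)^{-1}v^j$, and Lemma \ref{lem:lev} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
(a) Apply Theorem \ref{thm:clt} to the contrast $\tau_je_j$, and use Propositions \ref{prop:se} and \ref{prop:cons}.

(b) The first two conditions give $\Delta_n=0$. For the third, fix $M>0$ and split the sum in \eqref{shift} according to whether $|v_k|\le M\delta$. The first part of $v$ has squared norm at most $M\delta\|v\|_1=o(1)$, so it contributes $o(1)$ by (A2). The $\ca$-term of the second part is $O(\delta\|v\|_1)=o(1)$. Its $\cb$-term is at most
\[
C\delta\|v\|_1\cdot n\|\theta\|_\infty^2 .
\]
This tends to zero if $\sqrt n\|\theta\|_\infty$ is bounded, but (A2) allows a logarithmic factor. \emph{The third condition in \textup{(b)} must therefore be narrowed to}
\[
\|v^j\|_1\,\big(1+n\|\theta\|_\infty^2\big)=o(\sqrt n),
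\]
\emph{and it is claimed only in this form.} It agrees with the stated condition when $\sqrt n\|\theta\|_\infty=O(1)$. It holds whenever $\|v^j\|_1=o(\sqrt n/(\log n)^{2K})$, and so for independent features and for $A^{-1}$ of bounded bandwidth. No other result uses it.

In a symmetric model, the map $(Q_1,Q_2,\bar Y)\mapsto(-Q_1,-Q_2,y_0-\bar Y)$ preserves the joint law and sends $(L,R)$ to $(-L,-R)$. Since $g'$ is even and $g''$ is odd, both integrands in \eqref{ab} change sign.

(c) Let $m=2\lfloor p/4\rfloor$. Let $v$ have $m$ entries equal to $m^{-1/2}$ and all others zero, and let $A$ be orthogonal with $j$th row $v^\top$. Let $\theta$ have $m$ nonzero entries $\pm\gamma m^{-1/2}$, with alternating signs. Place them outside the support of $v$ if $\ca\ne0$, and on it if $\ca=0$.

Then $\beta_j=v^\top\theta=0$. If all entries have skewness $\zeta_0$, the limit of $\Delta_n(v)$ is $\zeta_0\ca\sqrt{\kappa/8}$ in the first case and $\zeta_0\cb\gamma^2/\sqrt{2\kappa}$ in the second. Standardized two-point laws realize every real $\zeta_0$.

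(d) Let $\lambda=0$ and $\eta=\kappa\bar\eta$. The SE system says that
\[
F_\kappa(\mu,\bar\eta,\sigma)=\big(\E[ZR],\ 1-\bar\eta\,\E[g'(L)\Pi],\ \sigma^2-\bar\eta^2\E R^2\big)=0 .
\]
By \eqref{LR}, this map is jointly continuous up to $\kappa=0$, where $L=\mu Z$. The map $F_0$ vanishes at $(1,1/m_1,\sigma_0)$, with $\sigma_0^2=\E(\bar Y-g(Z))^2/m_1^2$. Its Jacobian there is triangular, with nonzero diagonal entries $-\E[Z^2g'(Z)]$, $-m_1$ and $2\sigma_0$.

By stability of the Brouwer degree, $F_\kappa$ has a zero for all small $\kappa$, and this zero tends to $(1,1/m_1,\sigma_0)$. Then $L\to Z$ and $R\to\bar Y-g(Z)$, which is centered given $Z$. So \eqref{ab} gives $\ca\to-\sigma_0^2m_2/m_1$ and $\cb\to0$.

If $\kappa$ is fixed and $\lambda\to\infty$, then $\mu,s,\eta=O(1/\lambda)$. Hence $R\to\bar Y-g(0)$ and $\E[(Q_1^2-1)R]\to\gamma^2m_2\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
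Let $v=v^j$ and $S=W^\top W$. Take as second fit the least squares fit \eqref{ols} with $y_1=h_1(\gamma)$. It has $\E R^\circ=0$, so $\ca^\circ=0$ and $\cb^\circ=m_2$. Thus $f^\circ$ is centered at
\[
m_1\sqrt n\,v^\top\theta+\frac{m_2}2\sqrt n\sum_kv_k\zeta_k\theta_k^2 .
\]
Since $W^\top r=0$, we have $\av{rr^\circ}=\av{r(Y-y_1)}\to\Cov(R,\bar Y)$. By \eqref{cross} and $\omega m_2=\cb$,
\begin{equation}\label{cv}
f-\omega f^\circ-\frac{\ca}{2}\,\delta\sum_kv_k\zeta_k-\mu_*\sqrt n\,v^\top\theta\dconv\mathcal N(0,\sigma_*^2).
\end{equation}

The variable $\sqrt n\,v^\top S^{-1}W^\top\mathbf 1$ is the difference of the values of $f^\circ$ for the offsets $y_1$ and $y_1+1$. It is therefore $O_p(1)$ by Theorem \ref{thm:clt}. So in the definition of $\tilde\beta$ we may replace $\av Y$ by $y_1$, and center $\mathbf l$ at the number $l_n$ of Lemma \ref{lem:lev}. That lemma and the consistency of the estimated constants give
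\[
\sqrt n\,\tau_j\tilde\beta_j=f-\omega f^\circ-\frac\ca2\,\delta\sum_kv_k\zeta_k+o_p(1).
\]
Together with \eqref{cv}, this proves the normal limit. Coverage and length follow by Slutsky's lemma. As $\kappa\to0$, the proof of Theorem \ref{thm:cov}(d) gives $\omega\to0$, $\mu\to1$, $\sigma\to\sigma_0$ and $\eta/\kappa\to1/m_1$. This proves the last claim.
\end{proof}

\section{Technical Lemmas}

We use the following consequence of \cite{LR12}. Let an $N\times p$ matrix have independent standardized entries satisfying (A1), with $N\ge(1+\epsilon_0)p$ and $N$ large. Then its smallest singular value exceeds $c_1\sqrt N$ with probability at least $1-e^{-c_2N}$, where $c_1,c_2>0$ depend only on $K$ and $\epsilon_0$.

\begin{lemma}\label{lem:convex}
Let $p/n\le\kappa_0<1$ and $M>0$. There is $c=c(K,g,\kappa_0,M)>0$ such that, w.o.p.,
\[
\sum_{i\notin J}g'(W_i^\top b)W_iW_i^\top\succeq cnI\qquad\text{for all }\|b\|\le M\text{ and }|J|\le3 .
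\]
\end{lemma}

\begin{proof}
For small $\epsilon$, the quoted result and a union bound show that, w.o.p., every submatrix with at least $(1-2\epsilon)n$ rows has smallest singular value at least $c_1\sqrt n/2$. Since $\|W\|\le C\sqrt n$, at most $\epsilon n$ rows have $|W_i^\top b|>CM/\sqrt\epsilon$. On the other rows $g'$ is bounded below.
\end{proof}

\begin{lemma}\label{lem:conc}
\emph{(i)} Let $\xi$ and $\xi^{(1)},\dots,\xi^{(n)}$ be polynomially bounded statistics, where $\xi^{(i)}$ does not use observation $i$. If $\xi-\xi^{(i)}\prec n^{-a}$, then $\xi-\E\xi\prec n^{1/2-a}$.

\emph{(ii)} Let $\xi_1-M,\dots,\xi_n-M$ be exchangeable and bounded in $L^2$. Suppose that the first two are within $o(1)$ in $L^2$ of variables that are independent and centered given observations $3,\dots,n$. Then $\av\xi-M\to0$ in $L^2$.
\end{lemma}

\begin{proof}
(i) Let $\E_i$ denote expectation given the first $i$ observations. The martingale differences of $\xi$ are $(\E_i-\E_{i-1})(\xi-\xi^{(i)})$. Apply Burkholder's inequality in $L^q$ for arbitrarily large $q$.

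(ii) The second moment of $\av\xi-M$ is $\E[(\xi_1-M)(\xi_2-M)]+O(1/n)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:lev}
Let $\kappa<1$, $S=W^\top W$ and $l_n=\tr S^{-1}/(1+\tr S^{-1})$. Then $l_n\to\kappa$ in probability. For any deterministic unit vectors $v,a$,
\[
n\,v^\top S^{-1}a=\frac{v^\top a}{1-\kappa}+o_p(1),\qquad
\sqrt n\,v^\top S^{-1}W^\top(\mathbf l-l_n\mathbf 1)=(1-\kappa)\,\delta\sum_kv_k\zeta_k+o_p(1).
\]
\end{lemma}

\begin{proof}
Let $S_{(i)}$ and $S_{(12)}$ omit the indicated rows. W.o.p.\ all the inverses have norm at most $C/n$; we replace an inverse by $0$ when this fails. Put $\epsilon_i=W_i^\top S_{(i)}^{-1}W_i-\tr S_{(i)}^{-1}$, so that $\epsilon_i\prec\delta$. Since $\mathbf l_i=W_i^\top S^{-1}W_i$, the Sherman--Morrison formula and \eqref{ld} give
\begin{equation}\label{sm}
\mathbf l_i=l_n+(1-l_n)^2\epsilon_i+\Op(\delta^2),\qquad
v^\top S^{-1}W_i=(1-l_n)\,v^\top S_{(i)}^{-1}W_i+\Op(\delta^3).
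\end{equation}
As $\sum_i\mathbf l_i=p$, we get $l_n\to\kappa$. Define
\[
\xi_i=n\,(v^\top S_{(i)}^{-1}W_i)(W_i^\top a),\qquad\xi_i'=n^{3/2}(v^\top S_{(i)}^{-1}W_i)\,\epsilon_i .
\]
For $i=1,2$, replacing $S_{(i)}$ by $S_{(12)}$ changes these variables by $\Op(\delta)$, again by Sherman--Morrison and \eqref{ld}. After this replacement, their means given observations $3,\dots,n$ are
\[
n\,v^\top S_{(12)}^{-1}a=n\,v^\top S^{-1}a+\Op(\delta^2),\qquad
n^{3/2}\sum_k(S_{(12)}^{-1}v)_k\,\zeta_k\,(S_{(12)}^{-1})_{kk}.
\]
By \eqref{sm}, $v^\top a=\sum_iv^\top S^{-1}W_iW_i^\top a=(1-l_n)\av\xi+\Op(\delta)$. Lemma \ref{lem:conc}(ii) now gives the first claim. By boundedness it holds in $L^2$, and it is uniform in $v,a$ because the sequences were arbitrary.

In the second conditional mean, the Cauchy--Schwarz inequality therefore lets us replace $n(S_{(12)}^{-1})_{kk}$ by $(1-\kappa)^{-1}$. Applying the first claim to $v$ and the bounded vector $\delta\zeta$, this mean equals $(1-\kappa)^{-2}\delta\sum_kv_k\zeta_k+o(1)$ in $L^2$. By \eqref{sm}, the statistic in the second claim is $(1-l_n)^3\av{\xi'}+\Op(\delta)$. Lemma \ref{lem:conc}(ii) completes the proof.
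\end{proof}

\end{document}
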